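# Eigenmode Spectra of Nonlinear LSE Precoders over Unitarily Invariant Channels: A Characterization by Operator Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Least Square Error (LSE) precoders are usually described by the law of the symbol on each antenna. This paper asks how they load the eigenmodes of the channel. We consider unitarily invariant channels without spectral outliers, Gaussian data and bounded transmit power. The penalty need be neither convex nor separable. Apart from two explicit boundary cases, every limit spectrum of an optimal or near-optimal vector is that of Regularized Zero Forcing (RZF) with a single regularizer $\gamma$, driven by the data and by uncorrelated noise. On a mode of gain $\lambda$, the noise variance is a nonnegative *operator monotone* function of $\lambda+\gamma$. Conversely, every such spectrum is produced by some penalty, in general a non-separable one. No replica assumption is used. For i.i.d. Rayleigh fading with fewer users than antennas, we obtain the exact region of receive gain, power and distortion. The replica symmetric relation is its lower boundary. At small loads, PSK transmission with antenna selection leaves this boundary for some power control factors.

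## I. Introduction

Given a channel matrix $H\in\mathbb C^{k\times n}$, a data vector $s$ and a power control factor $\rho$, the nonlinear LSE precoder transmits a minimizer $x$ of
$$\mathcal E(v)=\|Hv-\sqrt\rho\,s\|^2+u(v).\tag{1}$$
We let the penalty $u$ take the value $+\infty$, so that it also encodes the constellation. Bereyhi, Sedaghat and Müller [1] analyzed (1) by the replica method, for separable penalties and unitarily invariant $H^{\mathsf H}H$; see also [2]. They found that the entries of $x$ decouple marginally, both under Replica Symmetry (RS) and under Replica Symmetry Breaking (RSB). They applied this to Transmit Antenna Selection (TAS).

The penalty in [1] acts on antennas, whereas the channel acts on the eigenvectors of $H^{\mathsf H}H$. The marginal law of an entry does not say how much power goes into strong modes, weak modes or the null space. For $u(v)=\gamma\|v\|^2$, this is read off the RZF formula [3]
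$$x=\sqrt\rho\,(H^{\mathsf H}H+\gamma I)^{-1}H^{\mathsf H}s .$$
*Which other allocations over the eigenmodes can an LSE precoder produce?*

For convex separable penalties, under regularity assumptions, the analysis of vector approximate message passing describes the minimizer as RZF driven by additional white noise [4], [5]. For Gaussian matrices, RS formulas are proved for a class of non-convex penalties under a stability condition [6]. Beyond RS, variational formulas for the free energy were recently obtained for Hopfield and perceptron models (see [7], [8]) and for orthogonally invariant Ising spin glasses [9]. Where the last formula is differentiable in the eigenvalue law, it implicitly encodes the allocation for its own alphabet. We know of no earlier description of the set of all possible allocations.

### Contributions

We determine this set, up to boundary cases, for unitarily invariant channels without outliers, Gaussian data and bounded power. The part of $x$ that is coherent with the data has exactly the RZF form, including its scale. The remainder need not come from white noise, and its possible colors are exactly the nonnegative operator monotone functions. The restriction holds for arbitrary lower semicontinuous penalties and simultaneously for all near-optimal vectors.

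The proof identifies a Gram matrix of replica overlaps with the matrix of divided differences of the noise variance. Loewner's theorem then supplies the structure, so neither ultrametricity nor a Parisi formula is needed.

Several ingredients are borrowed. Infinitesimal Haar rotations were used in [10] to derive subordination for sums of random matrices. Susceptibilities of resolvent form appear in the mean-field theories of [11], [12]. Enforcing self-averaging by a small perturbation is standard for spin glasses [13]. Our converse adapts the generalized random energy model [14] and successive encoding of superposition codes [15].

### Notation

The field $\mathbb F$ is $\mathbb C$ or $\mathbb R$, and $\kappa=\dim_{\mathbb R}\mathbb F$. A standard Gaussian has unit variance and is circular if complex. The unit mass at $\lambda$ is $\delta_\lambda$. We write w.h.p. for "with probability tending to one".

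## II. Problem Formulation

We study (1) over $\mathbb F^n$ as $n\to\infty$, under the following assumptions.

(a) $J:=H^{\mathsf H}H=UDU^{\mathsf H}$, where $U$ is Haar unitary (orthogonal if $\mathbb F=\mathbb R$) and independent of $D=\mathrm{diag}(d_1,\dots,d_n)$.

(b) In probability, the empirical law of the $d_l$ tends to a compactly supported law $\mu$, and $\max_l\mathrm{dist}(d_l,\mathrm{supp}\,\mu)\to0$. The extreme points of the support satisfy $\lambda_-<\lambda_+$.

(c) $s$ is standard Gaussian and independent of the channel, and $\rho\ge0$ is fixed.

(d) The minimization is over the ball $\|v\|^2\le Bn$, with $B$ fixed. The penalty $u=u_n:\mathbb F^n\to\mathbb R\cup\{+\infty\}$ is deterministic, lower semicontinuous and finite somewhere in the ball.

A vector $x$ in the ball is *$\delta$-optimal* if $\mathcal E(x)\le\min\mathcal E+\delta n$.

Write $U^{\mathsf H}H^{\mathsf H}s=D^{1/2}g$. Here $g$ is standard Gaussian and independent of $(U,D)$, with its entries drawn afresh where $d_l=0$. In the coordinates $y=U^{\mathsf H}v$,
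$$\mathcal E(v)=\rho\|s\|^2+u(v)+\sum_l\Big[d_l|y_l|^2-2\sqrt{\rho d_l}\,\mathrm{Re}(\bar g_ly_l)\Big].\tag{2}$$

**Definition 1 (Spectrum).** The spectrum of $x$ is the pair of measures $\sigma(x)=(\mathsf S,\mathsf C)$ given by
$$\int f\,d\mathsf S=\frac1n\,x^{\mathsf H}f(J)x,\qquad \int f\,d\mathsf C=\frac{\sqrt\rho}{n}\,s^{\mathsf H}Hf(J)x .$$

Thus $\mathsf S$ records the power on each mode, and $\mathsf C$ the correlation with the data. Fix a dense sequence $(f_r)$ in the unit ball of the real space $C[0,\lambda_++1]$, and put
$$\mathrm d(\sigma,\sigma')^2=\sum_{r\ge1}2^{-r}\Big(\Big|\int f_r\,d(\mathsf S-\mathsf S')\Big|^2+\Big|\int f_r\,d(\mathsf C-\mathsf C')\Big|^2\Big).$$
Pairs with a given bound on their total variation form a compact set, on which $\mathrm d$ metrizes weak convergence.

**Definition 2 (Limit Spectrum).** A pair $\sigma^\star$ is a limit spectrum if, for some $\delta_n\to0$, every neighborhood of $\sigma^\star$ contains the spectrum of a $\delta_n$-optimal vector with a probability that does not tend to zero.

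## III. Main Results

A function $N:(0,\infty)\to[0,\infty)$ is *operator monotone* if $0\prec A\preceq A'$ implies $N(A)\preceq N(A')$ for matrices of every size. We use Loewner's theorem [16] in the following form. A $C^1$ function is operator monotone if and only if all its matrices of divided differences, with $N'$ on the diagonal, are positive semidefinite. The nonnegative operator monotone functions are exactly
$$N(t)=\int_{[0,\infty]}\frac{t(1+z)}{t+z}\,\nu(dz),\qquad \nu\ \text{a finite positive measure}.\tag{3}$$
The integrand equals $1$ at $z=0$ and $t$ at $z=\infty$.

**Definition 3 (Loewner Spectra).** For $-\lambda_-<\gamma<\infty$ and $N$ as in (3), let $\sigma_{\gamma,N}$ be the pair
$$\mathsf S(d\lambda)=\frac{\rho\lambda+N(\lambda+\gamma)}{(\lambda+\gamma)^2}\,\mu(d\lambda),\qquad \mathsf C(d\lambda)=\frac{\rho\lambda}{\lambda+\gamma}\,\mu(d\lambda).\tag{4}$$
The family $\mathcal L$ consists of these pairs and two boundary cases.

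- For $\gamma=\infty$, we have $\mathsf C=0$, and $\mathsf S$ is a multiple of $\mu$.
- For $\gamma=-\lambda_-$, formula (4) holds on $\lambda>\lambda_-$. At $\lambda_-$, the measure $\mathsf C$ has no mass and $\mathsf S$ may have an atom. If $\mu$ has an atom at $\lambda_-$, then $N=0$.

**Proposition 1 (General Eigenmode Law).** Under (a)–(d), every limit spectrum belongs to $\mathcal L$. Consequently, for every $\delta_n\to0$,
$$\sup\{\mathrm d(\sigma(x),\mathcal L):\ x\ \text{is }\delta_n\text{-optimal}\}\to0\quad\text{in probability}.$$

**Proposition 2 (Converse).** Assume (a)–(c). Let $-\lambda_-<\gamma<\infty$, let $N$ be nonnegative and operator monotone, and let $B$ exceed the mass of $\mathsf S$ in (4). Then there are penalties satisfying (d) for which the spectrum of the minimizer converges in probability to $\sigma_{\gamma,N}$.

**Proof.** See Appendices A–C for Proposition 1 and Appendix D for Proposition 2. ∎

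### A. Eigenmode Decoupling Property

The second-order description (4) extends to a scalar model for each mode.

**Eigenmode Decoupling Property.** Assume (a)–(d) and $\rho>0$. Let $x$ be $\delta_n$-optimal with $\delta_n\to0$. Suppose that $\sigma(x)$ converges in probability to an element of $\mathcal L$ with parameters $\gamma<\infty$ and $N$. Put $y=U^{\mathsf H}x$. Then, for every Lipschitz $\varphi$ with compact support in $(\lambda_-,\infty)\times\mathbb F^2$,
$$\frac1n\sum_l\varphi(d_l,g_l,y_l)\to\mathsf E\,\varphi\Big(\lambda,\mathrm g,\frac{\sqrt{\rho\lambda}\,\mathrm g+\sqrt{N(\lambda+\gamma)}\,\zeta}{\lambda+\gamma}\Big)$$
in probability. Here $\lambda\sim\mu$ and the standard Gaussians $\mathrm g,\zeta$ are independent.

The proof is in Appendix E.

### B. Shape of the Noise

Let $V(\lambda)=N(\lambda+\gamma)/(\lambda+\gamma)^2$ be the incoherent power on a mode. By (3), $N(t)$ is nondecreasing and $N(t)/t$ is nonincreasing. Hence, for finite $\gamma$, $N\ne0$ and $-\gamma<\lambda<\lambda'$,
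$$\Big(\frac{\lambda+\gamma}{\lambda'+\gamma}\Big)^2\le\frac{V(\lambda')}{V(\lambda)}\le\frac{\lambda+\gamma}{\lambda'+\gamma}.$$
The noise is therefore steered toward weak modes. In particular, a scheme whose spectrum combines a nonzero coherent part with nonzero flat noise is not asymptotically optimal for any penalty.

The results also apply to spin glasses. Let $W$ be a GOE matrix with limiting spectrum $[-2,2]$. Take $J=3I-W$, which is positive w.h.p., and $\rho=0$. Proposition 1 then describes the possible spectra of near-ground states of the Sherrington–Kirkpatrick model, with any external field or side constraint placed in $u$.

**Remark.** Proposition 1 does not compute $(\gamma,\nu)$ for a given penalty, and Proposition 2 does not say which $\nu$ arise from separable penalties. In the converse, $r$ atoms of $\nu$ in $(0,\infty)$ come from a code with $r$ layers. This suggests that they correspond to $r$ steps of RSB. We neither prove nor use that correspondence.

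## IV. Applications to Transmit Antenna Selection

The zero-norm, $\ell_1$-norm and PSK precoders of [1] satisfy (d). For large $B$, the ball is inactive w.h.p. if the constellation is bounded or the ridge term is positive. Proposition 1 thus covers these precoders whether or not RS holds.

In this section, $H$ has i.i.d. Gaussian entries of variance $1/n$, with $k/n\to\alpha\in(0,1)$ and $\rho>0$. Then (a) and (b) hold with the Marchenko–Pastur law, which has an atom at $\lambda_-=0$.

### A. Gain, Power and Distortion

A limit spectrum determines
$$\mathsf P=\mathsf S(\mathbb R),\qquad \mathsf G=\frac{\mathsf C(\mathbb R)}{\alpha\rho},\qquad \mathsf D=\rho-2\rho\mathsf G+\frac1\alpha\int\lambda\,d\mathsf S .$$
These are the limits of the power $\|x\|^2/n$, the receive gain $s^{\mathsf H}Hx/(\sqrt\rho\,k)$ and the distortion $\|Hx-\sqrt\rho s\|^2/k$.

**Corollary 1 (Operating Region).** Put $\mathsf P_0=\rho\alpha\mathsf G^2/(1-\alpha\mathsf G^2)$. Every limit spectrum satisfies $0\le\mathsf G\le1$, $\mathsf P\ge\mathsf P_0$ and
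$$0\le\mathsf D-(\rho+\mathsf P)(1-\mathsf G)^2\le\mathsf G(1-\mathsf G)(\mathsf P-\mathsf P_0).\tag{5}$$
For $0<\mathsf G<1$, the left inequality is tight if and only if $N$ is constant. Every triple in this region with $0<\mathsf G<1$ and $\mathsf P<B$ is attained by some penalty.

**Proof.** For $z>0$, let
$$\chi(z)=\int\frac{d\mu}{\lambda+z},\qquad G(z)=\frac1\alpha\int\frac{\lambda\,d\mu}{\lambda+z}.$$
The Marchenko–Pastur equation $z=1/\chi-\alpha/(1+\chi)$ gives $G=\chi/(1+\chi)$ and $z=(1-G)(1/G-\alpha)$.

Let $0<\gamma<\infty$, so that $\mathsf G=G(\gamma)$. For $N=0$, the power is $-\rho\alpha G'(\gamma)=\mathsf P_0$, and the distortion is
$$\rho(1-\mathsf G)-\gamma\mathsf P_0/\alpha=(\rho+\mathsf P_0)(1-\mathsf G)^2 .$$
By (3), the rest of $\mathsf S$ is a mixture of measures proportional to $\mu(d\lambda)/[(\lambda+\gamma)(\lambda+\gamma+z)]$. The normalized mean of such a measure is
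$$\alpha\,\frac{G(\gamma)-G(\gamma+z)}{\chi(\gamma)-\chi(\gamma+z)}=\alpha(1-\mathsf G)\big(1-G(\gamma+z)\big),$$
with $z=0$ and $z=\infty$ understood as limits. Since $G(\gamma+z)$ decreases strictly from $\mathsf G$ to $0$, we obtain (5) and its equality case. The functions $N(t)=c_0+c_1t$ sweep out the region, and Proposition 2 realizes them.

Finally, $\gamma=\infty$ gives $\mathsf G=0$ and $\mathsf D=\rho+\mathsf P$. The case $\gamma=0$ gives $\mathsf G=1$, $\mathsf D=0$ and $\mathsf P\ge\mathsf P_0$. ∎

With $\mathsf G=\chi/(1+\chi)$, the lower boundary in (5) is the RS relation $\mathsf D=(\rho+\mathsf P)/(1+\chi)^2$ of [1], [2]. A single precoded vector suffices to measure the distance from this boundary.

### B. TAS with PSK Signals

Colored noise does occur at the operating points considered in [1]. Let $\mathbb F=\mathbb C$, $M\ge2$ and $0<\eta\le1\le B$. Let $u=0$ on vectors with exactly $\lfloor\eta n\rfloor$ unit-modulus $M$-PSK entries and zeros elsewhere, and let $u=+\infty$ otherwise. Put
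$$w_\eta=\lim_{n\to\infty}\frac1n\,\mathsf E\max_{u(v)=0}\mathrm{Re}\,g^{\mathsf H}v>0 .$$

**Corollary 2.** If $\rho_0>0$ and $\alpha(\rho_0+\eta)\le w_\eta^2$, then for a set of $\rho>\rho_0$ of positive measure, this precoder has a limit spectrum with non-constant $N$.

**Proof.** The function $t\mapsto k^{-1/2}\min_{u(v)=0}\|Hv-ts\|$ is Lipschitz and concentrates by Gaussian concentration. Along a subsequence, it therefore converges in probability to a Lipschitz function $\phi$. A fixed admissible $v$ has $\|Hv-ts\|^2\le\epsilon k$ with probability at most $(C\epsilon)^k$. A union bound gives $\phi>0$.

Suppose $\phi$ is differentiable at $t=\sqrt\rho$. Testing the minimizer at nearby values of $t$ shows that $\phi\phi'=t(1-\mathsf G)$. If the left inequality in (5) were tight for almost all $t>\sqrt{\rho_0}$, then $\phi'=t/\sqrt{t^2+\eta}$ there. Hence
$$\phi(t)=\sqrt{t^2+\eta}-c,\qquad c<\sqrt{\rho_0+\eta}.$$
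On the other hand, the vector maximizing $\mathrm{Re}\,s^{\mathsf H}Hv$ gives $\phi(t)^2\le t^2-2tw_\eta/\sqrt\alpha+O(1)$ as $t\to\infty$. Thus $c\ge w_\eta/\sqrt\alpha$, a contradiction. ∎

## Appendix: Large-System Analysis

Haar measure on $SO(n)$ or $U(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ in the Hilbert–Schmidt metric [17, Ch. 5]. In particular, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$.

We group the modes into *bands of mesh $\varepsilon$*. Cut the line, at points that are not atoms of $\mu$, into finitely many intervals of positive $\mu$-mass. Choose the cuts so that the closure of each interval meets $\mathrm{supp}\,\mu$ in a set of diameter at most $\varepsilon$. Pick a nominal gain $\lambda_i$ in each such set, taking $\lambda_-$ and $\lambda_+$ in the extreme ones. Band $i$ consists of the $n_i$ modes whose gains lie in the $i$th interval. Define
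$$p_i=\frac1{n_i}\sum_{l\in i}|y_l|^2,\qquad X_i=\frac1{n_i}\sum_{l\in i}\bar g_ly_l,\qquad \hat\sigma=\sum_i\frac{n_i}{n}\big(p_i,\sqrt{\rho\lambda_i}X_i\big)\delta_{\lambda_i}.$$
We call $\|g\|^2\le2n$ the good event. It holds w.h.p.

### A. A Gibbs Measure Near a Given Limit Spectrum

Fix a limit spectrum $\sigma^\star$ and a large integer $m$. Constants in $O(\cdot)$ do not depend on $m$. We let $n\to\infty$ first, passing to subsequences as needed.

By Definition 2, we may assume that the following event has probability bounded away from zero:
$$\text{some }m^{-2}\text{-optimal }x\text{ has }\mathrm d(\sigma(x),\sigma^\star)\le1/m.\tag{6}$$
By conditioning on a suitable sequence of matrices satisfying (b), we may also take $D$ deterministic.

Choose the mesh so small that replacing each $d_l$ by its nominal gain changes $\mathcal E/n$ and $\sigma$ by $O(m^{-2})$. On the good event, this holds uniformly over the ball.

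*Probe bands.* We will need the noise variance at gains outside the support of $\mu$. For each $t\in\{j/m:\ j\in\mathbb Z,\ |j|\le m^2\}$, split off from the top band a *probe* of $\lfloor wn\rfloor$ modes, with nominal gain $\lambda_+$ and label $t_i=t$. Here $0<w\le m^{-6}$ is so small that the probes use less than half of the top band. Ordinary bands have $t_i=0$.

*Hamiltonian.* For $\theta_i\in\mathbb R$ and $\vartheta_i\in\mathbb F$ of modulus less than $m^{-2}$, set
$$\mathcal H(v)=u(v)+\frac nm\,\mathrm d(\hat\sigma,\sigma^\star)^2+\sum_in_i\Big[(\lambda_i+\theta_i)p_i-2\,\mathrm{Re}\big((\sqrt{\rho\lambda_i}+\bar\vartheta_i)X_i\big)+t_im\tanh\frac{p_i}{m}\Big].$$
There are at most $3m^2$ probes. Hence, on the good event,
$$\mathcal H(v)=\mathcal E(v)-\rho\|s\|^2+\frac nm\,\mathrm d(\hat\sigma,\sigma^\star)^2+O(n/m^2).\tag{7}$$

Cover the ball by $e^{O(n\log m)}$ closed subsets of diameter at most $\sqrt n/m^2$. From each subset on which $u$ is not identically infinite, keep a minimizer of $u$. Let $\langle\cdot\rangle$ be the Gibbs average on the resulting finite set $\mathbb V$, with weights $e^{-\kappa\beta\mathcal H/2}$ and $\beta=m^3$. The entropy bound gives
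$$\langle\mathcal H\rangle\le\min_{\mathbb V}\mathcal H+\frac{2\log|\mathbb V|}{\kappa\beta}=\min_{\mathbb V}\mathcal H+O(n/m^2).$$
Evaluate $\mathcal H$ at the point of $\mathbb V$ that represents the vector in (6). By (7), on the intersection of (6) with the good event,
$$\langle\mathrm d(\hat\sigma,\sigma^\star)^2\rangle=O(1/m).\tag{8}$$

*Self-averaging.* The free energy $F_n=n^{-1}\log\sum_{\mathbb V}e^{-\kappa\beta\mathcal H/2}$ is convex in $(\theta,\vartheta)$. On the good event, it is Lipschitz in $(\theta,\vartheta)$, $U$ and $g/\sqrt n$, with constants independent of $n$. Haar and Gaussian concentration show that $F_n$ concentrates. In the real case, the two components of $O(n)$ give the same law, because negating $g_1$ and the first column of $U$ preserves $\mathcal H$.

After subtracting deterministic constants, $F_n$ therefore converges in probability along a subsequence to a convex function. Fix a point of differentiability with all $\vartheta_i\ne0$. The Chernoff bound then shows that each $p_i$ and $X_i$ converges in probability under $\mathsf E\langle\cdot\rangle$ to a constant.

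From now on, $p_i$ and $X_i$ denote these constants, and $\hat\sigma_m$ denotes the resulting limit of $\hat\sigma$. Since (8) holds with probability bounded away from zero,
$$\mathrm d(\hat\sigma_m,\sigma^\star)^2=O(1/m).\tag{9}$$

Write the differential of $\mathcal H-u$ in the band variables as $\sum_in_i[\tilde\lambda_i\,dp_i-2\,\mathrm{Re}(\bar b_i\,dX_i)]$. Its coefficients also converge to constants, which satisfy
$$\tilde\lambda_i=\lambda_i+t_i\,\mathrm{sech}^2(p_i/m)+O(1/m),\qquad b_i=\sqrt{\rho\lambda_i}+O(1/m).\tag{10}$$
At least one $b_i$ is nonzero. For $\rho>0$ this follows from (10), and for $\rho=0$ we have $b_i=\vartheta_i$.

### B. Rotation Identities

For two independent Gibbs samples with coordinates $y$ and $y'$, let $q_i=n_i^{-1}\sum_{l\in i}\bar y_ly'_l$. Along a further subsequence, define
$$\chi_i=\beta\lim\mathsf E\langle p_i-q_i\rangle,\qquad K_{ij}=\beta\lim\mathrm{Re}\,\mathsf E\big\langle(p_i-q_i)\overline{(p_j-q_j)}\big\rangle .$$
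Each $\chi_i$ is a limit of averaged variances, so $\chi_i\ge0$. The matrix $K$ is positive semidefinite.

**Lemma 1.** We have $X_i=b_i\chi_i$ and $K_{ii}\le2\chi_i(p_i-|X_i|^2)$. For $i\ne j$,
$$|b_j|^2\big[\chi_j-\chi_i-(\tilde\lambda_i-\tilde\lambda_j)\chi_i\chi_j\big]=0,\tag{11}$$
$$p_j-p_i=(\tilde\lambda_i-\tilde\lambda_j)(p_i\chi_j+p_j\chi_i-K_{ij})+(|b_j|^2-|b_i|^2)\chi_i\chi_j.\tag{12}$$

**Proof.** All band averages have moments bounded uniformly in $n$, and $\beta$ is fixed. After averaging over modes, we may therefore replace concentrating factors by their limits.

Gaussian integration by parts in $g_l$, averaged over $l\in i$, gives $X_i=b_i\chi_i$.

Next, project both samples orthogonally to $g$ within band $i$. Cauchy–Schwarz gives
$$\big|q_i-|X_i|^2\big|\le p_i-|X_i|^2+o(1).$$
The bound on $K_{ii}$ follows because $|c-z|^2\le2c\,\mathrm{Re}(c-z)$ whenever $|z|\le c$.

Now take modes $l\in i$ and $r\in j$, and a unit scalar $\omega\in\mathbb F$. Rotate two columns of $U$ so that $\dot y_l=\omega y_r$ and $\dot y_r=-\bar\omega y_l$, keeping $g$ and $v$ fixed. This preserves the law of $U$ and does not affect $u(v)$. We have $\dot{\mathcal H}=2\,\mathrm{Re}(\omega Z)$, where
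$$Z=(\tilde\lambda_i-\tilde\lambda_j)\bar y_ly_r-\bar b_i\bar g_ly_r+b_jg_r\bar y_l .$$
For an observable $A$, the derivative of $\mathsf E\langle\mathrm{Re}(\omega A)\rangle$ along this rotation vanishes. Average over uniform $\omega$, using $\mathsf E_\omega\mathrm{Re}(\omega A)\mathrm{Re}(\omega Z)=\kappa^{-1}\mathrm{Re}(A\bar Z)$. This gives
$$\mathsf E\,\mathsf E_\omega\langle\mathrm{Re}(\omega\dot A)\rangle=\beta\,\mathrm{Re}\,\mathsf E\big\langle A(y)\big(\overline{Z(y)}-\overline{Z(y')}\big)\big\rangle.\tag{13}$$
We average (13) over $l\in i$ and $r\in j$, for two choices of $A$.

First let $A=b_j\bar y_lg_r$, with $b_j$ the limiting constant. The left side tends to $\mathrm{Re}(b_j\bar X_j)=|b_j|^2\chi_j$. Up to a vanishing error, the average of $A(y)\overline{Z(y')}$ is
$$b_j\big[(\tilde\lambda_i-\tilde\lambda_j)\bar X_jq_i-b_i\bar X_i\bar X_j+\bar b_jq_i\big].$$
The average of $A(y)\overline{Z(y)}$ is the same expression with $p_i$ in place of $q_i$. Subtracting gives (11).

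Then let $A=\bar y_ly_r$. The left side tends to $p_j-p_i$. The average of $A(y)\overline{Z(y')}$ is now
$$(\tilde\lambda_i-\tilde\lambda_j)q_i\bar q_j-b_i\bar X_i\bar q_j+\bar b_jX_jq_i ,$$
and again $p$ replaces $q$ in the one-sample term. Since
$$\beta\big(p_ip_j-\lim\mathrm{Re}\,\mathsf E\langle q_i\bar q_j\rangle\big)=p_i\chi_j+p_j\chi_i-K_{ij},$$
we obtain (12). ∎

Apply (11) with an index $j$ for which $b_j\ne0$. If $\chi_j=0$, then all $\chi_i$ vanish. In that case $X_i=0$ and $K=0$, and (12) shows that all $p_i$ are equal. We then set $\gamma_m=\infty$.

Otherwise all $\chi_i$ are positive, and there is a real number $\gamma_m$ with
$$1/\chi_i=a_i:=\tilde\lambda_i+\gamma_m>0\quad\text{for all }i.$$
Put
$$N_i=a_i^2p_i-|b_i|^2=a_i^2(p_i-|X_i|^2)\ge0,\qquad L_{ij}=a_ia_jK_{ij}.$$
Multiplying (12) by $a_ia_j$ yields the central relations
$$N_i-N_j=(a_i-a_j)L_{ij},\qquad L\succeq0,\qquad L_{ii}\le2N_i/a_i.\tag{14}$$
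The $2\times2$ minors of $L$ give
$$|N_i-N_j|\le2|a_i-a_j|\sqrt{N_iN_j/(a_ia_j)}.\tag{15}$$
So the $N_i$ are either all zero or all positive. In the second case, (15) reads
$$\sinh\big(\tfrac12|\log(N_i/N_j)|\big)\le2\sinh\big(\tfrac12|\log(a_i/a_j)|\big).$$
Since $2\sinh t\le\sinh2t$ for $t\ge0$,
$$|\log(N_i/N_j)|\le2|\log(a_i/a_j)|.\tag{16}$$
By interpolation, $N_i=N^{(m)}(a_i)$ for a function $N^{(m)}$ on $(0,\infty)$. This function is either zero, or its logarithm is $2$-Lipschitz in $\log a$.

### C. Proof of Proposition 1

Let $m\to\infty$. The lowest band and (10) show that, along a subsequence, $\gamma_m\to\gamma\in[-\lambda_-,\infty]$.

Call a band *regular* if it is ordinary, or if it is a probe with $p_i\ge m^2$. By (10), regular bands have $\tilde\lambda_i=\lambda_i+O(1/m)$. The remaining probes carry a fraction $O(m^{-4})$ of the modes and total power $O(m^{-2})$. They can therefore be dropped from $\hat\sigma_m$.

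*Infinite $\gamma$.* Uniformly over regular bands, $X_i\to0$ and $p_i-p_j\to0$. For $\gamma_m=\infty$ this was shown above. For finite $\gamma_m$, it follows from $a_i/a_j\to1$, (16) and the power bound. By (9), $\sigma^\star=(c\mu,0)$ for some $c\ge0$.

*Finite $\gamma$.* Consider the ordinary bands with $\lambda_i>(\lambda_-+\lambda_+)/2$. They carry a fraction of the modes bounded away from zero, and their $a_i$ stay in a compact subset of $(0,\infty)$. By the power bound, one of them has bounded $N_i$. By (16) and Arzelà–Ascoli, a subsequence of $N^{(m)}$ converges locally uniformly to a continuous function $N\ge0$.

Since
$$p_i=\frac{|b_i|^2+N^{(m)}(a_i)}{a_i^2},\qquad X_i=\frac{b_i}{a_i},$$
(9) shows that $\sigma^\star$ satisfies (4) on $\lambda>-\gamma$.

Suppose $\gamma=-\lambda_-$. The bound $|b_iX_i|=a_i|X_i|^2\le a_ip_i$ shows that the bands within $\epsilon$ of $\lambda_-$ contribute at most $\epsilon B+o(1)$ to the variation of $\mathsf C$. Thus $\mathsf C(\{\lambda_-\})=0$. If $\mu$ has an atom at $\lambda_-$, the lowest band has bounded $p_i$, so $N_i/a_i\le a_ip_i\to0$. Then (15) forces $N=0$.

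*Operator monotonicity.* Given $a>0$, choose probes $j=j(m)$ with $t_j\to a-\lambda_+-\gamma$. By (10), $a_j$ lies between $a$ and $\lambda_++\gamma>0$, up to $o(1)$. Hence $p_j$ is bounded, $\mathrm{sech}^2(p_j/m)\to1$, and $a_j\to a$.

Thus (14) passes to the limit at any distinct points $a^1,\dots,a^r>0$. The matrix with off-diagonal entries
$$\frac{N(a^i)-N(a^j)}{a^i-a^j}$$
and diagonal entries $2N(a^i)/a^i$ is positive semidefinite.

It remains to replace this diagonal by a derivative. The $C^1$ function $N_h(a)=h^{-1}\int_0^hN(a+t)\,dt$ inherits the same positivity, with a locally bounded diagonal. Given real weights $c_i$, replace each $a^i$ by $R$ distinct nearby points of weight $c_i/R$. The diagonal then contributes $O(1/R)$ to the quadratic form. Let the points merge, and then let $R\to\infty$. This shows that the divided-difference matrices of $N_h$, with $N_h'$ on the diagonal, are positive semidefinite.

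By Loewner's theorem, $N_h$ is operator monotone. So is its pointwise limit $N$, and hence $\sigma^\star\in\mathcal L$.

Finally, all spectra lie w.h.p. in a fixed compact set. Each point of that set at distance at least $\epsilon$ from $\mathcal L$ has a neighborhood that w.h.p. contains no spectrum of a $\delta_n$-optimal vector. A finite subcover gives the second claim. ∎

### D. Proof of Proposition 2

Finitely supported measures on $[0,\infty)$ are weakly dense among finite measures on $[0,\infty]$. By a diagonal argument, it suffices to treat such $\nu$. Partial fractions then give
$$\frac{N(t)}{t^2}=\frac{\nu_0}{t^2}+\sum_{\ell=1}^rT_\ell\Big(\frac1{t+z_{\ell-1}}-\frac1{t+z_\ell}\Big),\tag{17}$$
with $\nu_0\ge0$, $0=z_0<\dots<z_r$ and $T_1>\dots>T_r>0$. Fix $0<e_0<\lambda_-+\gamma$. Put $e_\ell=e_0+z_\ell$ and $\beta_\ell=\kappa/(2T_\ell)$, so that $\beta_\ell$ increases with $\ell$.

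*The penalty.* Let $c_0$ have i.i.d. centered Gaussian entries of variance $\nu_0/e_0^2$. Let $\mathcal C_\ell$ consist of $M_\ell$ independent vectors with i.i.d. centered Gaussian entries of variance $T_\ell(1/e_{\ell-1}-1/e_\ell)$. The sizes $M_\ell$ are chosen below. Set
$$u(v)=(\gamma-e_0)\|v\|^2+e_r\,\mathrm{dist}(v,\ c_0+\mathcal C_1+\dots+\mathcal C_r)^2 .$$
This penalty is independent of $(H,s)$, so a good realization can be fixed at the end. We first minimize over all of $\mathbb F^n$.

Put $A=J+(\gamma-e_0)I$, which is positive definite w.h.p., and $h=\sqrt\rho H^{\mathsf H}s$. Define
$$\Phi_\ell(c)=\min_v\big\{v^{\mathsf H}Av-2\,\mathrm{Re}\,h^{\mathsf H}v+e_\ell\|v-c\|^2\big\}.$$
Up to a constant independent of $\ell$, this is the quadratic form with matrix $(A^{-1}+e_\ell^{-1}I)^{-1}$ centered at $A^{-1}h$. For a codeword $\xi$ of $\mathcal C_\ell$, a Gaussian integral gives
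$$\mathsf E_\xi\,e^{-\beta_\ell\Phi_\ell(c+\xi)}=e^{-\beta_\ell(\Phi_{\ell-1}(c)+\Delta_\ell)},\qquad \Delta_\ell=T_\ell\log\frac{\det(I+A/e_{\ell-1})}{\det(I+A/e_\ell)}.\tag{18}$$

Let $Z_\ell(c)$ be the minimum of $\Phi_r$ over $c+\mathcal C_{\ell+1}+\dots+\mathcal C_r$. Then $\min\mathcal E=\rho\|s\|^2+Z_0(c_0)$. Put
$$\Gamma_\ell(c)=\Phi_\ell(c)+\sum_{j>\ell}\big(\Delta_j-\beta_j^{-1}\log M_j\big).$$

*Lower bound.* With $\beta_{r+1}=\infty$, and with the expectation taken over the codebooks, we claim
$$\mathsf E\,e^{-\tau Z_\ell(c)}\le e^{-\tau\Gamma_\ell(c)}\quad\text{for all finite }0<\tau\le\beta_{\ell+1}.$$
This is trivial for $\ell=r$. To pass from $\ell$ to $\ell-1$, take $\tau=\beta_\ell$, bound the maximum over $\mathcal C_\ell$ by a sum, and use (18). Jensen's inequality covers smaller $\tau$. Markov's inequality now gives
$$Z_0(c_0)\ge\Gamma_0(c_0)-o(n)\quad\text{w.h.p.}\tag{19}$$
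This holds for any $A\succ0$ and $h$ that are independent of the codebooks.

*Upper bound.* Consider a reference chain $c_\ell=c_{\ell-1}+\xi_\ell$. Given the past, $\xi_\ell$ has density $e^{\imath_\ell}$ with respect to the codeword law, where
$$\imath_\ell=\beta_\ell\big(\Phi_{\ell-1}(c_{\ell-1})+\Delta_\ell-\Phi_\ell(c_\ell)\big).$$
By (18), this is a probability density. Given $H$, the chain and $h$ are jointly Gaussian and independent across the eigenmodes of $J$. Each $\imath_\ell$ is a sum of quadratic terms whose laws depend continuously on $d_l$. Hence $\imath_\ell/n$ converges in probability to a constant $R_\ell\ge0$.

Choose $\tau_\ell=nR_\ell+o(n)$ so that $\imath_\ell\le\tau_\ell$ w.h.p., and set $M_\ell=\lceil ne^{\tau_\ell}\rceil$. Scan $\mathcal C_\ell$, accepting a word with probability $e^{\imath_\ell-\tau_\ell}\mathbf 1\{\imath_\ell\le\tau_\ell\}$. Some word is accepted w.h.p., and the first accepted word has the reference law conditioned on $\imath_\ell\le\tau_\ell$. The selected chain is therefore within $o(1)$ of the reference chain in total variation. Telescoping gives, w.h.p.,
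$$Z_0(c_0)\le\Phi_r(c_r)=\Phi_0(c_0)+\sum_\ell(\Delta_\ell-\imath_\ell/\beta_\ell)=\Gamma_0(c_0)+o(n).\tag{20}$$

*The spectrum.* Let $x$ be a minimizer and let $f$ be continuous. Apply (19) to $A+tf(J)$ and (20) to $A$. For small fixed $t$ of either sign, w.h.p.,
$$t\,x^{\mathsf H}f(J)x\ge t\,\partial_t\Gamma_0\big|_{t=0}-O(t^2n)-o(n).$$
With $x_0=(J+\gamma I)^{-1}(h+e_0c_0)$, it follows that
$$x^{\mathsf H}f(J)x=x_0^{\mathsf H}f(J)x_0+\sum_\ell T_\ell\sum_l\Big[\frac{f(d_l)}{d_l+\gamma+z_{\ell-1}}-\frac{f(d_l)}{d_l+\gamma+z_\ell}\Big]+o(n).$$
Perturbing $h$ by scalar multiples of $f(J)h$ shows likewise that $h^{\mathsf H}f(J)x=h^{\mathsf H}f(J)x_0+o(n)$. The law of large numbers and (17) now give (4). The limiting power is below $B$, so the ball constraint is inactive w.h.p. ∎

### E. Proof of the Eigenmode Decoupling Property

Use bands of small mesh $\varepsilon$, without probes. Let $\mathcal E'$ be (2) with nominal gains. Then $x$ is w.h.p. $\delta$-optimal for $\mathcal E'$, with $\delta=O(\sqrt\varepsilon)$.

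Call a band *relevant* if it can contribute to the sum involving $\varphi$. The gains of relevant bands are bounded away from $\lambda_-$, and hence from zero, uniformly in small $\varepsilon$. Let $\mathbb S$ be the set of restrictions of $U^{\mathsf H}v$ to these bands, over all $v$ that are $\delta$-optimal for $\mathcal E'$.

*The set $\mathbb S$ is small.* On the relevant bands, add $t\zeta_l$ to the field $\sqrt{\rho\lambda_i}\,g_l$, where $\zeta$ is a fresh standard Gaussian vector. In law, this multiplies the field by $1+O(t^2)$. It therefore changes the expected minimum by $O(t^2n)$. It also lowers the minimum by at least $2t\sup_{y\in\mathbb S}\mathrm{Re}\,\zeta^{\mathsf H}y-\delta n$. Taking $t=\sqrt\delta$ shows that the expected Gaussian width of $\mathbb S$ is $O(\sqrt\delta\,n)$.

By Sudakov's inequality [18], a set of Gaussian width $w$ is covered by $\exp(Cw^2/R^2)$ balls of radius $R$ centered in the set. Fix $\epsilon>0$. With probability $1-O(\delta^{1/4})$, the set $\mathbb S$ thus has an $\epsilon\sqrt n$-net of size $\exp(O(\sqrt\delta\,n/\epsilon^2))$.

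*Random rotation.* The law of $(g,\mathbb S)$ is invariant under a block matrix $O$ of independent Haar rotations $O_i$ of the bands. For fixed $(g,y)$ of norm $O(\sqrt n)$, consider
$$T=\frac1n\sum_i\sum_{l\in i}\varphi\big(\lambda_i,(Og)_l,(Oy)_l\big).$$
This is $C/\sqrt n$-Lipschitz in $y$. It is also $C/\sqrt n$-Lipschitz in $O$ for the metric $(\sum_in_i\|O_i-O_i'\|_{\rm HS}^2)^{1/2}$. The logarithmic Sobolev inequality tensorizes, so $T$ deviates from its mean by $\epsilon$ with probability at most $2e^{-c\epsilon^2n}$, where $c$ does not depend on the mesh. For small $\delta$, a union bound over the net makes the deviation $O(\epsilon)$ on all of $\mathbb S$.

Two rescaled coordinates of a uniform unit vector are asymptotically independent Gaussians. Since the band averages of $|g_l|^2$ tend to one, the mean of $T$ is, uniformly in $y$,
$$\sum_i\frac{n_i}{n}\,\mathsf E\,\varphi\Big(\lambda_i,\mathrm g,\ X_i\mathrm g+\sqrt{(p_i-|X_i|^2)_+}\,\zeta\Big)+o(1).$$
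Here $p_i$ and $X_i$ are the band averages of $y$. For $y=U^{\mathsf H}x$, they converge to the averages over the band of
$$\frac{\rho\lambda+N(\lambda+\gamma)}{(\lambda+\gamma)^2}\qquad\text{and}\qquad\frac{\sqrt{\rho\lambda}}{\lambda+\gamma},$$
respectively. Letting $n\to\infty$, then $\varepsilon\to0$, and then $\epsilon\to0$ completes the proof. ∎
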